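# Simplifying the proof of the least settling-time bound for a class of fixed-time stable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the scalar system $\dot x=-(\alpha|x|^p+\beta|x|^q)^k\operatorname{sign}x$, with positive parameters such that $kp<1<kq$. Aldana-López, Gómez-Gutiérrez, Jiménez-Rodríguez, Sánchez-Torres and Defoort expressed the least upper bound of its settling time through the Gamma function. First, we prove their theorem for this whole parameter range, using only one-variable calculus, the integral defining the Gamma function, and one exchange of the order of integration. The proof needs no stability criterion, comparison lemma or Beta function, and it also gives existence and forward uniqueness of solutions. Second, we recover their Lyapunov condition for predefined-time stability and the convergence bound for their first-order controller under bounded perturbations. The devices used are classical, and the contribution is the more direct proof.

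## 1. Introduction

A controller or observer that must meet a deadline needs a convergence time that is bounded independently of the initial state. Fixed-time stability [2, 3] expresses this requirement. Its standard model is

$$\dot x=-(\alpha|x|^p+\beta|x|^q)^k\operatorname{sign}x,\qquad x(0)=x_0\in\mathbb R. \tag{1}$$

Throughout this note, $\alpha,\beta,p,q,k>0$ and $kp<1<kq$. Polyakov [3] bounded the settling time $T(x_0)$ of (1) by $\frac{1}{\alpha^k(1-kp)}+\frac{1}{\beta^k(kq-1)}$. A sharp bound for $k=1$ and $p+q=2$ was given in [4]. The general case was settled by Aldana-López et al. [1], whose main theorem identifies $\sup_{x_0}T(x_0)$ as

$$\gamma=\frac{\Gamma(m_p)\,\Gamma(m_q)}{(q-p)\,\Gamma(k)\,\alpha^{m_q}\beta^{m_p}},\qquad m_p=\frac{1-kp}{q-p},\quad m_q=\frac{kq-1}{q-p}. \tag{2}$$

Since $m_p+m_q=k$, the factor $\alpha^{-m_q}\beta^{-m_p}$ equals the factor $\alpha^{-k}(\alpha/\beta)^{m_p}$ written in [1].

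The proof in [1] rests on three quoted results: Lyapunov's stability theorem, Haimo's finite-time stability criterion [5], and Euler's identity $B(a,b)=\Gamma(a)\Gamma(b)/\Gamma(a+b)$. The last of these is reached by a substitution that maps the half-line onto the unit interval.

The later derivations of (2) known to us also depend on Euler's identity. Jiménez-Rodríguez et al. [6] use the regularized incomplete Beta function, and the time-scaling approach of [7] quotes the integral from [1]. Recent work treats general decay rates [8] and elementary upper bounds for three-term inequalities [9], which are different questions from the evaluation of (2).

This note makes two contributions:

1. The main theorem of [1] is proved in full without any of the three quoted results. One identity gives the trajectories, their stability and their settling time. Three applications of the Gamma integral give the three Gamma factors in (2).
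2. The Lyapunov condition and the first-order controller bound of [1] are obtained by the same argument, with no comparison system.

Both underlying ideas are known. Using the remaining travel time as a coordinate is separation of variables. It underlies Haimo's criterion, and its closest use in this setting is [6, Theorem 1 and Remark 2]. Writing a negative power as a Gamma integral, often called Schwinger's trick, is a textbook way of proving Euler's identity. Closely related integrals are treated in [10, Example 1 and Proposition 2] and [11, Section 3.2]. Here the trick is applied directly to the vector field of (1).

Section 2 recalls the definitions. Section 3 contains the main proof, the Lyapunov condition and a comparison with earlier proofs. Section 4 treats the first-order controller, and Section 5 concludes.

## 2. Preliminaries and Definitions

Let $f:\mathbb R^n\to\mathbb R^n$ be continuous with $f(0)=0$, and consider

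$$\dot x=f(x),\qquad x(0)=x_0. \tag{3}$$

**Definition 1** (Lyapunov stability). The origin of (3) is *Lyapunov stable* if each $\epsilon>0$ admits a $\delta>0$ such that every maximal solution with $\|x_0\|<\delta$ is defined and satisfies $\|x(t)\|<\epsilon$ for all $t\ge0$.

**Definition 2** (Fixed-time stability [3]). The *settling time* $T(x_0)$ is the infimum of those $T\ge0$ for which every maximal solution starting at $x_0$ is defined and vanishes on $[T,\infty)$. The origin is *fixed-time stable* if it is Lyapunov stable and $\sup_{x_0}T(x_0)<\infty$.

**Definition 3** (Predefined-time stability, as in [1]). Let $T_c>0$ be selected through the system parameters. A fixed-time stable origin is *predefined-time stable with predefined time* $T_c$ if $\sup_{x_0}T(x_0)\le T_c$. The predefined time is *strong* when equality holds.

Recall that $\Gamma(a)=\int_0^\infty t^{a-1}e^{-t}\,dt$ for $a>0$. Putting $t=cy^r$ gives

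$$\int_0^\infty y^{a-1}e^{-cy^r}\,dy=\frac{\Gamma(a/r)}{r\,c^{a/r}},\qquad a,c,r>0. \tag{4}$$

We also use Tonelli's theorem: the two iterated integrals of a nonnegative measurable function on $(0,\infty)^2$ are equal, whether finite or not.

## 3. On the least upper bound for the settling time

For $z,r\ge0$, define

$$g(z)=(\alpha z^p+\beta z^q)^k=z^{kp}(\alpha+\beta z^{q-p})^k,\qquad \tau(r)=\int_0^r\frac{dz}{g(z)}.$$

### 3.1. Least upper bound for system (1)

**Theorem 1** ([1, Theorem 1]). *Let $\alpha,\beta,p,q,k>0$ and $kp<1<kq$. Then the origin of (1) is fixed-time stable, and $\sup_{x_0\in\mathbb R}T(x_0)=\gamma$, with $\gamma$ given by (2).*

*Proof.* Apply (4) three times, with $(a,c,r)$ equal in turn to $(k,\ \alpha+\beta z^{q-p},\ 1)$, $(1-kp,\ \beta s,\ q-p)$ and $(m_q,\ \alpha,\ 1)$:

$$
\begin{aligned}
\Gamma(k)\int_0^\infty\frac{dz}{g(z)}
&=\int_0^\infty\!\!\int_0^\infty s^{k-1}e^{-\alpha s}\;z^{-kp}e^{-\beta s z^{q-p}}\,ds\,dz\\
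&=\frac{\Gamma(m_p)}{(q-p)\,\beta^{m_p}}\int_0^\infty s^{m_q-1}e^{-\alpha s}\,ds\\
&=\frac{\Gamma(m_p)\,\Gamma(m_q)}{(q-p)\,\beta^{m_p}\alpha^{m_q}}=\Gamma(k)\,\gamma .
\end{aligned}\tag{5}
$$

In the second line we integrated first in $z$, by Tonelli's theorem, and used $k-m_p=m_q$. Thus $\tau$ is a continuous increasing bijection from $[0,\infty)$ onto $[0,\gamma)$, with $\tau'=1/g$ on $(0,\infty)$.

Along any solution of (1) we have $x\dot x\le0$, so $|x|$ is nonincreasing. In particular, a solution that reaches zero stays there. Until then, it keeps its sign and satisfies $\frac{d}{dt}\tau(|x|)=-\tau'(|x|)\,g(|x|)=-1$. Hence

$$x(t)=\operatorname{sign}(x_0)\;\tau^{-1}\big(\max\{\tau(|x_0|)-t,\,0\}\big). \tag{6}$$

Conversely, (6) solves (1) for all $t\ge0$, because $(\tau^{-1})'=g\circ\tau^{-1}$. On $(0,\gamma)$ this is the inverse function rule. At $0$ it holds for the right derivative, since $g$ is increasing and so $r/\tau(r)\le g(r)\to0$ as $r\downarrow0$.

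The origin is therefore Lyapunov stable, with $\delta=\epsilon$. By (6), $T(x_0)=\tau(|x_0|)$, and these values fill $[0,\gamma)$. ∎

**Remark 1.** No separate convergence estimate is needed. The conditions $k>0$, $kp<1$ and $kq>1$ are exactly the requirement $a>0$ in the three uses of (4). They produce $\Gamma(k)$, $\Gamma(m_p)$ and $\Gamma(m_q)$, respectively.

### 3.2. A Lyapunov condition for predefined-time stability

The function $\tau$ also handles the corresponding differential inequality. Below, $\dot V$ denotes the derivative of $t\mapsto V(x(t))$ or, more generally, its upper right Dini derivative. We use Peano's theorem in the following form: (3) has a solution for each $x_0$, and a bounded maximal solution is defined for all $t\ge0$.

**Theorem 2** ([1, Theorem 2]). *Let the parameters be as in Theorem 1, and let $T_c>0$. Let $V:\mathbb R^n\to\mathbb R$ be continuous, positive definite and radially unbounded. Suppose that every solution of (3) satisfies*

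$$\dot V\le-\frac{\gamma}{T_c}(\alpha V^p+\beta V^q)^k\qquad\text{whenever }x(t)\ne0. \tag{7}$$

*Then the origin is predefined-time stable with predefined time $T_c$. This time is strong if (7) is always an equality.*

*Proof.* Where $x\neq0$, (7) says that $\tau(V)$ decreases at rate at least $\gamma/T_c$. Integrating (Proposition 1 in the Appendix) gives

$$\tau(V(x(t)))\le\max\Big\{\tau(V(x_0))-\frac{\gamma t}{T_c},\,0\Big\}. \tag{8}$$

In particular, $V(x(t))\le V(x_0)$, so maximal solutions are bounded and defined for all $t\ge0$.

Given $\epsilon>0$, choose $\delta\in(0,\epsilon)$ such that $V(x_0)<\min_{\|y\|=\epsilon}V(y)$ whenever $\|x_0\|<\delta$. Solutions starting in this ball never reach the sphere of radius $\epsilon$, which proves Lyapunov stability.

Finally, (8) gives $T(x_0)\le T_c\,\tau(V(x_0))/\gamma<T_c$. If (7) is always an equality, so is (8). In that case $T(x_0)=T_c\,\tau(V(x_0))/\gamma$, which tends to $T_c$ as $\|x_0\|\to\infty$. ∎

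**Example 1.** Multiply the right-hand side of (1) by $\gamma/T_c$. Then $V(x)=|x|$ satisfies (7) with equality, so the resulting system, introduced in [1], has strong predefined time $T_c$.

### 3.3. Proof analysis and comparison

The table lists what each derivation of Theorem 1 relies on. The arguments of [6] and [7] were designed for wider classes of systems.

| Derivation | Stability | Settling time | Value of $\gamma$ |
|---|---|---|---|
| [1] | Lyapunov's theorem | Haimo's criterion and a change of variable along the trajectory | Substitution into a Beta integral, then Euler's identity |
| [6, Theorem 1, Remark 3] | Lyapunov's theorem | Scalar solution formula and the comparison lemma | Incomplete Beta function, normalized by Euler's identity |
| [7, Lemmas 8 and 13, Proposition 22] | An auxiliary stable system | Time-scale transformation | Quoted from [1] |
| Section 3.1 | $\lvert x\rvert$ is nonincreasing | Chain rule | The three lines of (5) |

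Euler's identity carries the whole difficulty of evaluating $\gamma$, because it is itself a special case of (5). To see this, let $a,b>0$ and $0<d<1/a$, and take

$$\alpha=\beta=1,\qquad k=a+b,\qquad p=\frac{1-ad}{k},\qquad q=\frac{1+bd}{k}.$$

Then $q-p=d$, $m_p=a$ and $m_q=b$. With $y=z^d$, equation (5) becomes Euler's identity in its half-line form:

$$\int_0^\infty\frac{y^{a-1}}{(1+y)^{a+b}}\,dy=\frac{\Gamma(a)\Gamma(b)}{\Gamma(a+b)}.$$

A self-contained version of the proof in [1] therefore has two stages for the integral. It first transforms the integral by $y=\beta z^{q-p}/(\alpha+\beta z^{q-p})$. It then proves Euler's identity, for instance by Jacobi's double integral and two-variable substitution [12]. Computation (5) keeps one double integral and needs neither substitution. Likewise, (6) replaces both Lyapunov's theorem and Haimo's criterion.

## 4. Application to robust predefined-time stabilization of first-order systems

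The argument also applies directly to the first-order closed loop of [1], whose right-hand side is time-dependent and in general discontinuous.

**Theorem 3** ([1, Theorem 3]). *Let the parameters be as in Theorem 1, and let $T_c>0$. Let $\Delta$ be measurable, with $|\Delta(t)|\le\zeta$ for a constant $\zeta$. Then every Filippov solution of*

$$\dot x=u+\Delta(t),\qquad u=-\Big[\frac{\gamma}{T_c}\,g(|x|)+\zeta\Big]\operatorname{sign}x,\qquad x(0)=x_0,$$

*satisfies $|x(t)|\le|x_0|$ for $t\ge0$ and $x(t)=0$ for $t\ge T_c$.*

*Proof.* Such a solution is locally absolutely continuous, and it satisfies the equation at almost every time at which $x\ne0$. At those times, $v=|x|$ obeys

$$\dot v=-\frac{\gamma}{T_c}g(v)-\zeta+\Delta\operatorname{sign}x\le-\frac{\gamma}{T_c}g(v).$$

Proposition 1 gives $\tau(|x(t)|)\le\max\{\tau(|x_0|)-\gamma t/T_c,\,0\}$. Both claims follow, since $\tau$ is strictly increasing and $\tau(|x_0|)<\gamma$. ∎

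## 5. Conclusion

We gave a self-contained proof that (2) is the least upper bound of the settling time of (1), for all positive parameters with $kp<1<kq$. In the coordinate $\tau(|x|)$, each trajectory moves to the origin at unit speed within a bounded interval. The length of that interval follows directly from the definition of the Gamma function. The same coordinate yields the Lyapunov condition and the first-order controller bound of [1]. The second-order controller of [1] was not revisited.

## Appendix A. Auxiliary Results

The following statement is used only in Theorems 2 and 3.

**Proposition 1.** *Let $g$ and $\tau$ be as in Section 3, let $c>0$, and let $v:[0,t_1)\to[0,\infty)$ be continuous. Suppose that $\dot v\le-c\,g(v)$ on the set $\{v>0\}$, in one of two senses:*

*(i) at every point, with $\dot v$ the upper right Dini derivative;*

*(ii) almost everywhere, with $v$ locally absolutely continuous.*

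*Then $\tau(v(t))\le\max\{\tau(v(0))-ct,\,0\}$. If the hypothesis holds with equality, so does the conclusion.*

*Proof.* The function $w=\tau\circ v$ is continuous and nonnegative. Since $\tau'=1/g$ is continuous and positive on $(0,\infty)$, the chain rule gives $\dot w=\dot v/g(v)\le-c$ on $\{w>0\}$, in the same sense as the hypothesis. Therefore

$$w(t)\le w(s)-c\,(t-s)\qquad\text{whenever }s<t\text{ and }w>0\text{ on }(s,t), \tag{9}$$

with equality in the equality case. In case (ii), this follows by integrating over compact subintervals and using continuity. In case (i), it is Dini's theorem: a constant upper or lower bound on a Dini derivative of a continuous function on an interval also bounds its difference quotients.

Suppose that $w(t)>0$. If $w$ had a zero before $t$, then (9) with $s$ the last such zero would give $w(t)<0$. So $w$ stays at zero once it gets there. Up to its first zero, (9) applies with $s=0$, which proves both assertions. ∎

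## References

Statement numbers refer to the arXiv versions where these are listed.

[1] R. Aldana-López, D. Gómez-Gutiérrez, E. Jiménez-Rodríguez, J. D. Sánchez-Torres, M. Defoort, Enhancing the settling time estimation of a class of fixed-time stable systems, *Int. J. Robust Nonlinear Control* (2019), doi:10.1002/rnc.4600, arXiv:1809.07012.

[2] V. Andrieu, L. Praly, A. Astolfi, Homogeneous approximation, recursive observer design, and output feedback, *SIAM J. Control Optim.* 47 (2008) 1814–1850.

[3] A. Polyakov, Nonlinear feedback design for fixed-time stabilization of linear control systems, *IEEE Trans. Automat. Control* 57 (2012) 2106–2110.

[4] S. Parsegov, A. Polyakov, P. Shcherbakov, Nonlinear fixed-time control protocol for uniform allocation of agents on a segment, *Proc. 51st IEEE Conference on Decision and Control*, 2012.

[5] V. T. Haimo, Finite time controllers, *SIAM J. Control Optim.* 24 (1986) 760–770.

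[6] E. Jiménez-Rodríguez, A. J. Muñoz-Vázquez, J. D. Sánchez-Torres, M. Defoort, A. G. Loukianov, A Lyapunov-like characterization of predefined-time stability, arXiv:1910.14604.

[7] R. Aldana-López, D. Gómez-Gutiérrez, E. Jiménez-Rodríguez, J. D. Sánchez-Torres, M. Defoort, On the design of new classes of fixed-time stable systems with predefined upper bound for the settling time, arXiv:1901.02782.

[8] K. Garg, Equivalence of finite- and fixed-time stability to asymptotic stability, arXiv:2603.22802.

[9] J. Chen, W. Sun, Tighter settling-time bounds for fixed-time stable systems, *Kybernetika* 62 (2026) 546–559.

[10] L. Nilsson, M. Passare, Mellin transforms of multivariate rational functions, arXiv:1010.5060.

[11] R. P. Klausen, Hypergeometric Feynman integrals, arXiv:2302.13184.

[12] C. G. J. Jacobi, Demonstratio formulae $\int_0^1w^{a-1}(1-w)^{b-1}dw=\Gamma(a)\Gamma(b)/\Gamma(a+b)$, *J. Reine Angew. Math.* 11, p. 307.
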